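# The optimal partial convergence rate for the linearized alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much Güler-type extrapolation, or any other deterministic acceleration, can gain in the linearized alternating direction method of multipliers (L-ADMM). Zhou, Hou, Cai and Sun recently improved the partial convergence rate, that is, the term accompanying the total rate $O(1/N)$, from $O(N^{-3/2})$ to $O(N^{-2})$. We ask what this term is for a best possible method. We construct a reflected L-ADMM (RLADMM) and prove that, for all problem constants and every accuracy, it is within three iterations of optimal. The optimal worst-case error is consequently
$$\frac{\rho D}{2N}+\sqrt{\frac{LR^2\rho D}{2}}\,\frac1{N^{3/2}}-\frac{\rho D\ln N}{8N^2}+O\Big(\frac1{N^2}\Big),$$
where $L$ is the smoothness constant, $R$ and $D$ are the initial distances of the two blocks, and $\rho$ weights the infeasibility. Thus a partial rate $O(N^{-2})$ is possible only with a suboptimal leading constant. We also find all attainable pairs of constants in bounds of the form $C_1LR^2/N^2+C_2\rho D/N$.

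**Keywords:** Güler-type acceleration; Linearized alternating direction method; Partial convergence rate; Lower complexity bound

**AMS subject classifications:** 90C25; 90C60; 68Q25

## 1 Introduction

Nesterov's acceleration [2] gives the optimal order $O(1/N^2)$ for smooth convex minimization, but not the optimal constant. Güler [3] showed that an additional extrapolation halves the corresponding bound for the proximal point algorithm. Kim and Fessler [4] gained the same factor for gradient methods, and Drori [5] proved their constant optimal. Jang, Das Gupta and Ryu [6] obtained an exactly optimal proximal gradient method, OptISTA; see [7] for the strongly convex case.

Zhou, Hou, Cai and Sun [1] carried Güler's idea over to the two-block problem
$$\min_{x\in X,\,y\in Y}F(x,y):=f(x)+g(y)\quad\text{s.t.}\quad By-Ax=b.\tag{1.1}$$
Here $X$ and $Y$ are closed convex sets, $g$ is proper, closed and convex, and $f$ is convex with an $L$-Lipschitz gradient on the whole space. We assume that some solution $(x^*,y^*)$, with value $F^*$, satisfies
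$$\|x^0-x^*\|\le R,\qquad\|B(y^0-y^*)\|\le D.\tag{1.2}$$
For a weight $\rho>0$, the error of $(x,y)\in X\times Y$ is
$$E(x,y):=F(x,y)-F^*+\rho\|By-Ax-b\|.$$
This is the quantity estimated in [1]. If $z^*$ is a multiplier and $\rho=\max\{1+\|z^*\|,2\|z^*\|\}$, it bounds both $|F-F^*|$ and the infeasibility [9, Lemma 2.2]. If $B=I$, $Y$ is the whole space and $g$ is $\rho$-Lipschitz, as in total variation problems, it bounds $f(x)+g(Ax+b)-F^*$.

The accelerated L-ADMM (AL-ADMM) of Ouyang et al. [8] and the Güler-type L-ADMM (GLADMM) of [1] both have total rate $O(1/N)$. The feasibility estimate in [8] contains an additional term of order $N^{-3/2}$, whereas the corresponding term in [1] has order $N^{-2}$. This is called the *partial convergence rate* in [1]. However, a term of order $N^{-3/2}$ can always be absorbed into terms of orders $N^{-1}$ and $N^{-2}$ by enlarging their constants. The partial rate is intrinsic to the problem only when the leading constant is optimal. This leads to our question: **what is the partial convergence rate of an optimal L-ADMM, and can the constants of both terms be optimal at once?**

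The existing lower bounds are too coarse to decide this. Li and Lin [10], following Woodworth and Srebro [11], proved an $\Omega(1/N)$ bound for ADMM-type methods. Ouyang and Xu [12] established the order of both terms when the constraint matrix is accessed through multiplications. Sharp constants are known for particular splitting methods [13, 14]. Chen et al. [15] found the exact minimax KKT residual of span methods built on one linearized ADMM map for linear programs, where there is no smooth term. We know of no sharp result for the interaction of the two terms in (1.1).

Our contributions are the following.

- We propose RLADMM, which uses the same gradient evaluation and the same two kinds of subproblems per iteration as GLADMM. It needs at most three more iterations than the best deterministic method (Theorem 5.1). The optimal count is, up to an additive constant, the *sum* of the OptISTA count and $\rho D/(2\epsilon)$.
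- We obtain the first three terms of the minimax error (Theorem 5.2). The partial rate is exactly $N^{-3/2}$. A term of this order remains even if $f$ is quadratic and only $x$-subproblems are counted.
- We determine all attainable constants in a bound $C_1LR^2/N^2+C_2\rho D/N$ (Theorem 5.3). The individually optimal values $C_1=1$ and $C_2=1/2$ are incompatible.

**Table 1.** Constants in $E\le C_1LR^2/N^2+C_2\rho D/N$ after $N+O(1)$ iterations, with the penalty parameter optimized.

| Result | $C_1$ | $C_2$ |
|---|---|---|
| AL-ADMM, from [8, Lemma 2.3] | $2$ | $2$ |
| GLADMM, from [1, Theorem 5.1] | $\ge2$ | $\ge2\sqrt3$ |
| RLADMM, any $c\in(\frac12,1]$ (unimprovable) | $c^2/(2c-1)$ | $c$ |

Section 2 fixes the model. Section 3 analyzes RLADMM, Section 4 proves the lower bounds, and Section 5 combines them. Section 6 concludes.

## 2 Notation and Preliminaries

All norms are Euclidean, $[a]_+=\max\{a,0\}$, and $L,R,D,\rho$ are positive. An *instance* is a problem (1.1) of any dimension together with a starting point satisfying (1.2).

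A *method* is a deterministic procedure that knows $A,B,b,x^0,y^0$ and the four constants. It learns about $f,X,g,Y$ through three oracles.

- **(O1)** Given $x$, return $f(x)$ and $\nabla f(x)$.
- **(O2)** Given $v,w$, $\eta>0$ and $\lambda\ge0$, return the minimizer of $\frac\eta2\|x-v\|^2+\frac\lambda2\|Ax-w\|^2$ over $X$.
- **(O3)** Given $w$ and $\tau>0$, return a minimizer $y$ of $g(y)+\frac\tau2\|By-w\|^2$ over $Y$, assumed to exist, and the value $g(y)$.

One *iteration* calls (O1), (O2) and (O3) once each, in this order. All other computation is free, and no span condition is imposed. Completing squares shows that AL-ADMM and GLADMM have this form. An output outside $X\times Y$ has error $+\infty$.

Let $\mathcal E_N$ be the infimum, over $N$-iteration methods, of the worst-case error over all instances. It is nonincreasing in $N$. Put $N(\epsilon):=\min\{N\ge1:\mathcal E_N\le\epsilon\}$.

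We need three elementary lemmas. The first follows by expanding the squares.

**Lemma 2.1.** *For vectors $a,c,e,p$ and scalars $s,t\ge0$ with $s+t>0$,*

*(i)* $4\langle a+e-p,\,p-c\rangle=\|a-(c-e)\|^2-\|2p-a-(c+e)\|^2$;

*(ii)* $s\|p-a\|^2+t\|p-c\|^2=(s+t)\big\|p-\frac{sa+tc}{s+t}\big\|^2+\frac{st}{s+t}\|a-c\|^2$.

**Lemma 2.2** ([17, Theorem 2.1.5]). *For all $x,x'$,*
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.$$

**Lemma 2.3.** *Let $t_0=0$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. Then, for $k\ge1$,*
$$t_k^2=t_{k-1}^2+t_k=\sum_{i=1}^kt_i,\qquad2t_k\ge k+1,\qquad2t_k=k+\tfrac12\ln k+O(1).$$

*Proof.* The first two statements follow by induction. Moreover,
$$2t_{k+1}-2t_k=1+\frac1{\sqrt{1+4t_k^2}+2t_k}=1+\frac1{4t_k}+O(k^{-3}).$$
Summation gives $2t_k=k+O(\ln k)$. Hence $1/(4t_k)=1/(2k)+O(k^{-2}\ln k)$, and a second summation gives the last statement. ∎

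## 3 The reflected L-ADMM

Fix integers $1\le n<N$. The weights of the method grow like Güler's up to $t_n$ and then remain constant:
$$\mu_0=0,\qquad\mu_1=\tfrac12,\qquad\mu_k=t_{\min\{k-1,n\}}\quad(k\ge2).$$
For $k\ge0$, define
$$S_k=2\sum_{j=0}^k\mu_j,\quad T_k=S_k-\mu_k,\quad\kappa_k=T_k-\mu_k^2,\quad\lambda_k=\frac{T_k(T_{k+1}-T_k)}{T_{k+1}}.$$
Then $T_k=S_{k-1}+\mu_k$ and $T_k-T_{k-1}=\mu_{k-1}+\mu_k$.

For the second block, let $c_0=c_N=0$ and $c_k=t_n$ for $0<k<N$. For $1\le k\le N$, put
$$\nu_k=2\mu_k+c_k-c_{k-1},\qquad\alpha_k=\frac{2\mu_k}{t_n-c_{k-1}+2\mu_k},\qquad\beta_k=\frac{\nu_k}{t_n+c_k}.$$
Thus $\nu_1=1+t_n$, $\nu_N=t_n$, and $\nu_k=2\mu_k$ otherwise. It follows that $\alpha_k,\beta_k\in(0,1]$ and
$$\sum_{k=1}^N\nu_k=S_N=1+2t_n^2+2t_n(N-n-1).\tag{3.1}$$

---

**Algorithm 1.** Reflected L-ADMM (RLADMM)

**Require:** $x^0,y^0$, $\gamma>0$ and $1\le n<N$. Set $\hat x^0=x^0_{ag}=x^0$, $\hat w^0=\tilde w^0=By^0$ and $\hat u^0=\tilde u^0=u^0_{ag}=0$.

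**For** $k=1,\dots,N$, generate

$$x^k_{md}=\frac{S_{k-1}x^{k-1}_{ag}+\mu_k(\hat x^{k-1}-\mu_{k-1}\hat u^{k-1})}{T_k}\tag{3.2}$$

$$u^k=\tfrac1L\nabla f(x^k_{md}),\qquad\tilde x^k=\hat x^{k-1}-(\mu_{k-1}+\mu_k)u^k\tag{3.3}$$

$$x^k=\arg\min_{x\in X}\ \frac L{2\mu_k}\|x-\tilde x^k\|^2+\frac\gamma2\|Ax+b-\hat w^{k-1}\|^2\tag{3.4}$$

$$\boldsymbol{\hat x^k=2x^k-\tilde x^k},\qquad x^k_{ag}=\frac{S_{k-1}x^{k-1}_{ag}+2\mu_kx^k}{S_k}\tag{3.5}$$

$$\tilde w^k=(1-\alpha_k)\tilde w^{k-1}+\alpha_k\boldsymbol{\big(2(Ax^k+b)-\hat w^{k-1}\big)}\tag{3.6}$$

$$y^k\in\arg\min_{y\in Y}\ g(y)+\frac\gamma2\|By-\tilde w^k\|^2\tag{3.7}$$

$$\hat w^k=(1-\beta_k)\hat w^{k-1}+\beta_k\boldsymbol{\big(2By^k-\tilde w^k\big)}\tag{3.8}$$

$$u^k_{ag}=\frac{T_{k-1}u^{k-1}_{ag}+(T_k-T_{k-1})u^k}{T_k}\tag{3.9}$$

$$\tilde u^k=u^k-\frac{\mu_{k-1}\mu_k}{\kappa_k}(u^k-\hat u^{k-1}),\qquad\hat u^k=\frac{\kappa_k\tilde u^k+\lambda_ku^k_{ag}}{\kappa_k+\lambda_k}\tag{3.10}$$

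**Ensure:** $x^N_{ag}$ and $y^N_{ag}=S_N^{-1}\sum_{k=1}^N\nu_ky^k$.

---

The sequences $x_{md}$ and $x_{ag}$ follow the scheme of [19, 8, 1]. Step (3.5) is Güler's extrapolation with the full factor 2, and the vector $\hat u^{k-1}$ in (3.2) corrects for the linearization of $f$. For $k>n$ we have $\alpha_k=\beta_k=1$, so (3.6) and (3.8) become Peaceman–Rachford reflections [16]. The penalty $\gamma$ is constant.

We first check one inequality between the parameters.

**Lemma 3.1.** *For $k\ge1$, we have $\kappa_k>0$ and $(\kappa_{k-1}+\lambda_{k-1})\kappa_k\ge\mu_{k-1}^2\mu_k^2$.*

*Proof.* The cases $k=1,2$ follow from $\kappa_0=\lambda_0=0$, $\kappa_1=\frac14$ and $\kappa_2=\mu_2=1$.

Let $k\ge3$, $p=\mu_{k-1}^2$ and $q=\mu_k^2$, so that $1\le p\le q$. Lemma 2.3 gives $S_j\ge1+2\mu_j^2$ for $j\ge2$. Hence $T_k=(S_{k-1}+S_k)/2\ge1+p+q$, and $\kappa_k\ge1+p$. Also,
$$\kappa_{k-1}+\lambda_{k-1}=T_k-p-\frac{(\mu_{k-1}+\mu_k)^2}{T_k}\ge1+q-\frac{2(p+q)}{1+p+q}=q-1+\frac2{1+p+q}.$$
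The product of these two positive lower bounds equals
$$pq+\frac{q^2-p^2+1}{1+p+q}>pq.\qquad∎$$

The next lemma treats the smooth term. As in [4], it uses the full inequality of Lemma 2.2. It does not use (3.4), which allows it to be combined with the splitting steps afterwards.

**Lemma 3.2.** *The iterates of Algorithm 1 satisfy*
$$S_N\big(f(x^N_{ag})-f(x^*)\big)\le\frac L2\|x^0-x^*\|^2+2L\sum_{k=1}^N\langle x^k-\tilde x^k,x^k-x^*\rangle.$$

*Proof.* Replacing $f$ by $f/L$, assume $L=1$. Let $u^*=\nabla f(x^*)$ and define
$$\begin{aligned}
\delta(x)&=f(x^*)-f(x)-\langle\nabla f(x),x^*-x\rangle,\\
\ell_k(u)&=f(x^k_{md})-f(x^*)-\langle u,x^k_{md}-x^*\rangle-\tfrac12\|u-u^k\|^2,\\
G_k(u)&=2\sum_{j=1}^k\langle\tilde x^j+\mu_ju-x^j,\,x^j-x^*\rangle.
\end{aligned}$$
The function $G_k$ is affine with gradient $S_k(x^k_{ag}-x^*)$. By Lemma 2.2, for every $x$,
$$\delta(x)\ge\tfrac12\|u^*-\nabla f(x)\|^2,\qquad\ell_k(\nabla f(x))\ge-\delta(x).\tag{3.11}$$
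With the convention $T_0\ell_0=0$, set
$$V_k(u)=T_k\ell_k(u)+G_k(u)+\tfrac12\|x^*+\mu_ku-\hat x^k\|^2+\tfrac{\kappa_k}2\|u-\tilde u^k\|^2+\tfrac{T_k}2\|u^*-u^k_{ag}\|^2.$$
Then $V_0\equiv\frac12\|x^0-x^*\|^2$. We claim that $V_k(u)\le V_{k-1}(u^k)$ for every $u$. Write
$$\xi=x^*-\hat x^{k-1}+\mu_{k-1}\hat u^{k-1},\qquad d=u^k-\hat u^{k-1},\qquad v=u-u^k,$$
$$H=-T_k\delta(x^k_{md})+G_{k-1}(u^k)+\tfrac{T_k}2\|u^*-u^k_{ag}\|^2.$$

First, we bound $V_{k-1}(u^k)$ from below. By (3.11),
$$T_{k-1}\ell_{k-1}(u^k)\ge-T_k\delta(x^k_{md})+\tfrac{T_k-T_{k-1}}2\|u^*-u^k\|^2.$$
Lemma 2.1(ii), with (3.9) and (3.10), gives
$$T_{k-1}\|u^*-u^{k-1}_{ag}\|^2+(T_k-T_{k-1})\|u^*-u^k\|^2=T_k\|u^*-u^k_{ag}\|^2+\lambda_{k-1}\|u^k-u^{k-1}_{ag}\|^2,$$
$$\kappa_{k-1}\|u^k-\tilde u^{k-1}\|^2+\lambda_{k-1}\|u^k-u^{k-1}_{ag}\|^2\ge(\kappa_{k-1}+\lambda_{k-1})\|d\|^2,$$
where the last inequality is trivial for $k=1$. Therefore
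$$V_{k-1}(u^k)\ge H+\tfrac12\|\xi+\mu_{k-1}d\|^2+\tfrac{\kappa_{k-1}+\lambda_{k-1}}2\|d\|^2.\tag{3.12}$$

Second, we compute $V_k(u)$. Step (3.2) says that $S_{k-1}(x^{k-1}_{ag}-x^*)-T_k(x^k_{md}-x^*)=\mu_k\xi$. Hence
$$T_k\ell_k(u)+G_{k-1}(u)=-T_k\delta(x^k_{md})+G_{k-1}(u^k)+\mu_k\langle v,\xi\rangle-\tfrac{T_k}2\|v\|^2.$$
By Lemma 2.1(i), (3.5) and (3.3),
$$G_k(u)-G_{k-1}(u)+\tfrac12\|x^*+\mu_ku-\hat x^k\|^2=\tfrac12\|x^*-\mu_ku-\tilde x^k\|^2=\tfrac12\|\xi+\mu_{k-1}d-\mu_kv\|^2.$$
Also $u-\tilde u^k=v+\mu_{k-1}\mu_kd/\kappa_k$. Since $T_k=\mu_k^2+\kappa_k$, all terms containing $v$ cancel, leaving
$$V_k(u)=H+\tfrac12\|\xi+\mu_{k-1}d\|^2+\frac{\mu_{k-1}^2\mu_k^2}{2\kappa_k}\|d\|^2.$$
The claim now follows from (3.12) and Lemma 3.1.

By induction, $T_N\ell_N(u)+G_N(u)\le\frac12\|x^0-x^*\|^2$ for all $u$. Take $u=\nabla f(x^N_{ag})$. By (3.11) and $T_N\le S_N$,
$$T_N\ell_N(u)\ge-S_N\delta(x^N_{ag})=S_N\big(f(x^N_{ag})-f(x^*)-\langle u,x^N_{ag}-x^*\rangle\big).$$
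The inner product cancels the linear part of $G_N(u)$, which proves the lemma. ∎

We can now bound the error of RLADMM.

**Theorem 3.1.** *For every $z$, the output of Algorithm 1 satisfies*
$$F(x^N_{ag},y^N_{ag})-F^*-\langle z,By^N_{ag}-Ax^N_{ag}-b\rangle\le\frac{LR^2+t_n\big(\gamma D^2+\|z\|^2/\gamma\big)}{2S_N}.\tag{3.13}$$
*In particular, for $\gamma=\rho/D$,*
$$E(x^N_{ag},y^N_{ag})\le\frac{LR^2+2t_n\rho D}{2+4t_n^2+4t_n(N-n-1)}.\tag{3.14}$$

*Proof.* Put $w^*=By^*=Ax^*+b$, $w^\pm=w^*\pm z/\gamma$ and $p^k=Ax^k+b$. The optimality condition of (3.4) and Lemma 2.1(i) give
$$\begin{aligned}
I_k&:=2L\langle x^k-\tilde x^k,x^k-x^*\rangle+2\mu_k\langle z,p^k-w^*\rangle\\
&\le2\mu_k\gamma\langle\hat w^{k-1}+z/\gamma-p^k,\,p^k-w^*\rangle\\
&=\tfrac\gamma4\,2\mu_k\big(\|\hat w^{k-1}-w^-\|^2-\|2p^k-\hat w^{k-1}-w^+\|^2\big).
\end{aligned}$$
In the same way, (3.7) gives
$$\begin{aligned}
I_k'&:=\nu_k\big(g(y^k)-g(y^*)-\langle z,By^k-w^*\rangle\big)\\
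&\le\nu_k\gamma\langle\tilde w^k-z/\gamma-By^k,\,By^k-w^*\rangle\\
&=\tfrac\gamma4\,\nu_k\big(\|\tilde w^k-w^+\|^2-\|2By^k-\tilde w^k-w^-\|^2\big).
\end{aligned}$$
Convexity of the squared norm, applied to (3.6) and (3.8), yields
$$\begin{aligned}
2\mu_k\|2p^k-\hat w^{k-1}-w^+\|^2&\ge(t_n-c_{k-1}+2\mu_k)\|\tilde w^k-w^+\|^2-(t_n-c_{k-1})\|\tilde w^{k-1}-w^+\|^2,\\
\nu_k\|2By^k-\tilde w^k-w^-\|^2&\ge(t_n+c_k)\|\hat w^k-w^-\|^2-(t_n+c_k-\nu_k)\|\hat w^{k-1}-w^-\|^2.
\end{aligned}$$
Define
$$W_k=(t_n+c_k)\|\hat w^k-w^-\|^2+(t_n-c_k)\|\tilde w^k-w^+\|^2\ge0.$$
Since $\nu_k=2\mu_k+c_k-c_{k-1}$, the four inequalities combine to $I_k+I_k'\le\frac\gamma4(W_{k-1}-W_k)$. Thus
$$\sum_{k=1}^N(I_k+I'_k)\le\frac\gamma4W_0\le\frac{t_n}2\Big(\gamma D^2+\frac{\|z\|^2}\gamma\Big).$$
Both families of weights, $2\mu_k$ and $\nu_k$, sum to $S_N$. Lemma 3.2 and the convexity of $g$ therefore give (3.13). Maximizing over $\|z\|\le\rho$ and using (3.1) gives (3.14). ∎

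**Remark 3.1.** No multiplier and no boundedness of $X$ or $Y$ is needed. Like GLADMM, the method may evaluate $\nabla f$ outside $X$, while its output lies in $X\times Y$.

## 4 The lower complexity bound for L-ADMM

The hard instances consist of two chains placed in series. A method must traverse the first with gradients and then the second with subproblems. The first chain is a variant of the functions of Drori and Taylor [5, 18]. The second chain and the rotation argument follow Woodworth and Srebro [11]. The new ingredient is inequality (4.1) below, which passes the entire gap $\epsilon$ from one chain to the other. Any constant-factor loss at this junction would hide the partial rate.

The *level* of a vector is the largest index of a nonzero entry, or $0$ for the zero vector. A map *crosses only at $J$* if it sends vectors of level at most $j$ to vectors of level at most $j+1$ when $j\in J$, and of level at most $j$ otherwise.

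**Lemma 4.1.** *Let $\epsilon>0$. In each case below there are a convex function $\varphi$ on $\mathbb R^m$ with $L$-Lipschitz gradient and a vector $s^*$ with positive entries such that, writing $\sigma_i=s_i/s_i^*$,*
$$\varphi(s)\ge\varphi(s^*)+\epsilon(1-\sigma_m)\tag{4.1}$$
*on the stated set, and $\nabla\varphi$ crosses only at $J_f$.*

*(i) For any $m\ge1$: (4.1) holds for all $s$, $J_f=\{0,\dots,m-1\}$, and $L\|s^*\|^2<4t_m^2\epsilon$.*

*(ii) For $m=2l+1$, $l\ge0$, and any prescribed $s_1^*>0$: $\varphi$ is quadratic, (4.1) holds whenever $\sigma_{2i-1}=\sigma_{2i}$ for $1\le i\le l$, $J_f=\{0,2,\dots,2l\}$, and $L\|s^*\|^2=L(s_1^*)^2+4l(l+1)\epsilon$.*

*Proof.* (i) Define $\Delta_{m+1}=\epsilon$ and, for $i=m,\dots,1$,
$$\Delta_i=\frac{\Delta_{i+1}}{1-1/(2t_i)},\qquad h_i=\sqrt{\frac{\Delta_i}{2t_iL}},\qquad d_i=2t_ih_i.$$
Then $Lh_id_i=\Delta_i$ and $Lh_i(d_i-h_i)=\Delta_{i+1}$. Let $U=\{u\ge0:\sum_iu_i/h_i\le1\}$ and
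$$\varphi(s)=L\max_{u\in U}\Big\{\langle u,d-s\rangle-\tfrac12\|u\|^2\Big\},\qquad s^*=d-h_me_m,$$
where $e_m$ is the last unit vector. The function $\varphi$ is convex, and $-\nabla\varphi(s)/L$ is the projection of $d-s$ onto $U$. Hence $\nabla\varphi$ is $L$-Lipschitz.

At $s^*$ the maximizer is $u=h_me_m$. Using this same $u$ at any $s$ gives $\varphi(s)\ge\varphi(s^*)+Lh_m(s_m^*-s_m)$. This is (4.1), because $Lh_ms_m^*=\epsilon$.

By Lemma 2.3, $Ld_i^2=2t_i\Delta_i=4t_i^2\Delta_{i+1}-4t_{i-1}^2\Delta_i$. Summation gives $L\|s^*\|^2<L\|d\|^2=4t_m^2\epsilon$.

Finally, let $s$ have level at most $j<m$, and put $k=j+1$. The projection has entries $u_i=[d_i-s_i-\pi/h_i]_+$ for a multiplier $\pi\ge0$. Since $s_k=0$ and $u_k\le h_k$,
$$\pi\ge h_k(d_k-h_k)=\Delta_{k+1}/L\ge h_id_i\qquad(i>k).$$
Thus $u_i=0$ for $i>k$.

(ii) Put $\Delta_i=\epsilon(2l+1)/(2i+1)$ for $0\le i\le l$. For $1\le i\le l$, let $s^*_{2i}=\sqrt{2i\Delta_{i-1}/L}$ and $s^*_{2i+1}=\sqrt{2i\Delta_i/L}$. Define
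$$\varphi(s)=-\Delta_0\sigma_1+\sum_{i=1}^l\frac{(\Delta_{i-1}\sigma_{2i}-\Delta_i\sigma_{2i+1})^2}{2(\Delta_{i-1}-\Delta_i)}.$$
The squares involve disjoint pairs of coordinates, which gives the crossing property. The Hessian of the $i$th summand has norm
$$\frac L{2i}\cdot\frac{\Delta_{i-1}+\Delta_i}{\Delta_{i-1}-\Delta_i}=L.$$
The tangent inequality at $s^*$ is
$$\varphi(s)-\varphi(s^*)\ge-\Delta_0(\sigma_1-1)+\sum_{i=1}^l\big(\Delta_{i-1}(\sigma_{2i}-1)-\Delta_i(\sigma_{2i+1}-1)\big).$$
On the stated set it telescopes to (4.1). The formula for $\|s^*\|$ follows by summing $2i(\Delta_{i-1}+\Delta_i)=4i(i+1)\Delta_i-4(i-1)i\Delta_{i-1}$. ∎

**Theorem 4.1.** *Let $\epsilon>0$, and let $r\ge0$ be an integer with $2r\epsilon<\rho D$.*

*(i) Let $m\ge1$ be an integer with $4t_m^2\epsilon\le LR^2$. Every method with at most $m+r-1$ iterations has $E\ge\epsilon$ on some instance.*

*(ii) Let $l\ge0$ be an integer with $4l(l+1)\epsilon<LR^2$. Every method with at most $l+r$ calls to (O2), and any fixed finite budget of calls to (O1) and (O3) in any order, has $E\ge\epsilon$ on some instance with quadratic $f$.*

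*Proof.* Take $\varphi$, $s^*$ and $J_f$ from the corresponding part of Lemma 4.1. In case (ii), let $m=2l+1$ and take $s_1^*$ small. In both cases $\|s^*\|<R$.

*Step 1: the two chains.* Let $a=\epsilon\sqrt{2r}/\rho$ and $\omega^*=(a,\dots,a,a')\in\mathbb R^{2r+1}$, where $a'>0$ is chosen so that $\|\omega^*\|=D$. This is possible because $2ra^2<D^2$. Put $M=m+2r+1$, and write $v=(s,\omega)\in\mathbb R^M$ and $v^*=(s^*,\omega^*)$. Let
$$J_g=\{m+1,m+3,\dots,m+2r-1\},\qquad J_X=\begin{cases}\{m,m+2,\dots,m+2r\}&\text{in (i)},\\ \{1,3,\dots,m+2r\}&\text{in (ii)}.\end{cases}$$
The sets $J_f,J_X,J_g$ partition $\{0,\dots,M-1\}$. Define
$$\begin{aligned}
\mathcal C&=\{v:\ v_j/v_j^*=v_{j+1}/v_{j+1}^*\ \ (j\in J_X),\quad v_m\le v_m^*\},\\
K&=\{\omega:\ \omega_{2i-1}=\omega_{2i}\ \ (1\le i\le r)\}.
\end{aligned}$$
Inequality (4.1) holds on $\mathcal C$, and we claim that
$$v\in\mathcal C,\ v_M=0\quad\Longrightarrow\quad\varphi(s)-\varphi(s^*)+\rho\operatorname{dist}(\omega,K)\ge\epsilon.\tag{4.2}$$
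If $r=0$, then $\sigma_m=0$ and (4.1) applies. If $r\ge1$, the constraints give $\omega_1=a\sigma_m$, $\omega_{2i}=\omega_{2i+1}$ for $1\le i<r$, and $\omega_{2r}=0$. Since $(1,-1,\dots,1,-1,0)$ is orthogonal to $K$,
$$a\sigma_m=\sum_{i=1}^r(\omega_{2i-1}-\omega_{2i})\le\sqrt{2r}\operatorname{dist}(\omega,K).$$
Hence $\rho\operatorname{dist}(\omega,K)\ge\epsilon\sigma_m$. Adding (4.1) proves (4.2).

*Step 2: the instance.* Let $o_1,\dots,o_M$ be orthonormal vectors in $\mathbb R^H$, to be chosen below. Put $P=[o_1,\dots,o_m]$ and $Q=[o_{m+1},\dots,o_M]$. Fix $\Lambda>0$ with
$$\|s^*\|^2+D^2/\Lambda^2\le R^2.\tag{4.3}$$
For $x=(x',x'')\in\mathbb R^H\times\mathbb R^H$, write $v(x)=(P^\top x',\Lambda Q^\top x'')$. Take $Ax=\Lambda x''$, $B=I$, $b=0$, $Y=\mathbb R^H$, $x^0=0$, $y^0=0$, and
$$f(x)=\varphi(P^\top x'),\qquad X=\{x:v(x)\in\mathcal C\},\qquad g(y)=\rho\operatorname{dist}(Q^\top y,K).$$
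By (4.1) and $\sigma_m\le1$, we have $f\ge\varphi(s^*)$ on $X$. Also $g\ge0$ and $\omega^*\in K$. Therefore $x^*=(Ps^*,Q\omega^*/\Lambda)$ and $y^*=Q\omega^*$ form a solution, $F^*=\varphi(s^*)$, and (1.2) holds. The data initially known to the method do not depend on the $o_i$.

*Step 3: the oracles.* We describe them in the coordinates $v(x)$ and $(0,Q^\top y)$.

- Oracle (O1) returns the gradient $(P\nabla\varphi(P^\top x'),0)$, so it crosses only at $J_f$.
- Oracle (O2) projects a point determined by the query onto $X$, with weights $\eta$ and $\eta+\lambda\Lambda^2$ on the two blocks. It thus projects the coordinates onto $\mathcal C$ in a diagonal metric and leaves the orthogonal components unchanged. The set $\mathcal C$ is a product over the disjoint pairs $\{j,j+1\}$, $j\in J_X$, and the remaining single coordinates. Each factor contains $0$, so (O2) crosses only at $J_X$.
- Oracle (O3) moves $Q^\top w$ along the segment towards its projection onto $K$ and leaves the orthogonal component unchanged. It crosses only at $J_g$.

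*Step 4: the choice of the $o_i$.* We run the method while keeping $o_1,\dots,o_j$ fixed, starting from $j=0$. At each call, we require all vectors not yet fixed to be orthogonal to the $\mathbb R^H$-blocks of the query. The coordinates of the query then have level at most $j$. If $j$ belongs to the crossing set of the oracle called, we fix $o_{j+1}$ and increase $j$ by one. By Step 3, the answer, including any function value, depends only on the fixed vectors.

At termination, we choose the remaining $o_i$ to be orthogonal also to the blocks of the output $x$. All these choices are possible if $H\ge M+3q+2$, where $q$ bounds the number of calls. The completed instance reproduces all the answers given.

In case (i), $j$ cannot reach $m$ before the gradient call of iteration $m$. From there, reaching $M$ takes $r+1$ calls to (O2), hence at least $m+r$ iterations in total. In case (ii), it takes $|J_X|=l+r+1$ calls to (O2). So $j<M$ at termination in both cases, and $v_M(x)=0$.

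If $x\notin X$, the error is infinite. Otherwise, since $g$ is $\rho$-Lipschitz, (4.2) gives
$$E(x,y)\ge f(x)+g(Ax)-F^*\ge\epsilon.\qquad∎$$

**Remark 4.1.** The hard instances have a feasible starting point, as required in [1, 8], and admit the multiplier $z^*=0$. The last display also shows that the results of Section 5 hold for the ordinary objective error of $\min_{x\in X}f(x)+g(Ax)$ with $\rho$-Lipschitz $g$ and $\|A(x^0-x^*)\|\le D$.

## 5 The optimal partial convergence rate

For $\epsilon>0$, let
$$n_\epsilon=\min\Big\{n\ge1:\frac{LR^2}{4t_n^2}\le\epsilon\Big\},\qquad r_\epsilon=\Big\lceil\frac{\rho D}{2\epsilon}\Big\rceil.$$
The number $n_\epsilon$ is within one of the iteration count of OptISTA [6, Theorem 1] for a problem without coupling.

**Theorem 5.1.** *For all $L,R,D,\rho,\epsilon>0$,*
$$n_\epsilon+r_\epsilon-2\le N(\epsilon)\le n_\epsilon+r_\epsilon+1.$$
*The upper bound is achieved by RLADMM with $n=n_\epsilon$ and $\gamma=\rho/D$.*

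*Proof.* For $n=n_\epsilon$ and $N=n+r_\epsilon+1$, the numerator in (3.14) is at most $\epsilon(4t_n^2+4t_nr_\epsilon)$. This proves the upper bound.

If $n_\epsilon\ge2$, put $m=n_\epsilon-1$ and $r=r_\epsilon-1$. Then $4t_m^2\epsilon<LR^2$ and $2r\epsilon<\rho D$, and both inequalities persist when $\epsilon$ is slightly increased. Theorem 4.1(i) gives $\mathcal E_N>\epsilon$ for $N\le n_\epsilon+r_\epsilon-3$. If $n_\epsilon=1$, Theorem 4.1(ii) with $l=0$ gives $N(\epsilon)\ge r_\epsilon$ in the same way. ∎

**Theorem 5.2.** *For fixed $L,R,D,\rho>0$, as $N\to\infty$,*
$$\mathcal E_N=\frac{\rho D}{2N}+\sqrt{\frac{LR^2\rho D}2}\,\frac1{N^{3/2}}-\frac{\rho D\ln N}{8N^2}+O\Big(\frac1{N^2}\Big).\tag{5.1}$$

*Proof.* Theorem 5.1 and Lemma 2.3 give, with an absolute error term,
$$N(\epsilon)=\frac{\rho D}{2\epsilon}+\sqrt{\frac{LR^2}\epsilon}-\frac14\ln\Big(1+\frac{LR^2}\epsilon\Big)+O(1).\tag{5.2}$$
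In particular, $\mathcal E_N$ is positive and tends to $0$. We have $N(\mathcal E_N)\le N<N(\epsilon)$ for all $0<\epsilon<\mathcal E_N$, and the explicit part of (5.2) is continuous in $\epsilon$. With $s=\rho D/(2\mathcal E_N)$ and $a=\sqrt{2LR^2/(\rho D)}$, we obtain
$$N=s+a\sqrt s-\tfrac14\ln s+O(1).$$
It follows that $\sqrt s=\sqrt N+O(1)$, and then that $s=N-a\sqrt N+\frac14\ln N+O(1)$. Expanding $\mathcal E_N=\rho D/(2s)$ gives (5.1). ∎

We turn to bounds of the form used in [1]. Call a pair $(C_1,C_2)$ of positive numbers *attainable* if there is an integer $N_0\ge0$ such that
$$\mathcal E_{N+N_0}\le C_1\frac{LR^2}{N^2}+C_2\frac{\rho D}N\quad\text{for all }N\ge1\text{ and all }L,R,D,\rho>0.\tag{5.3}$$

**Theorem 5.3.** *The pair $(C_1,C_2)$ is attainable if and only if*
$$\tfrac12<C_2\le1\ \text{ and }\ C_1\ge\frac{C_2^2}{2C_2-1},\qquad\text{or}\qquad C_2\ge1\ \text{ and }\ C_1\ge1.$$
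*RLADMM attains every such pair with $N_0=3$.*

*Proof.* We show that attainability is equivalent to
$$C_1\theta^2+2C_2(1-\theta)\ge1\qquad(0\le\theta\le1).\tag{5.4}$$

Assume (5.4), and let $\epsilon$ be the right-hand side of (5.3). Define $\theta N=\sqrt{LR^2/\epsilon}$ and $\theta'N=\rho D/(2\epsilon)$, so that $C_1\theta^2+2C_2\theta'=1$. Since $C_1\ge1$, we have $\theta\le1$, and (5.4) gives $\theta'\le1-\theta$. Moreover, $n_\epsilon\le\theta N+1$ by Lemma 2.3, and $r_\epsilon\le\theta'N+1$. By Theorem 5.1, RLADMM reaches accuracy $\epsilon$ in at most $N+3$ iterations.

Conversely, assume (5.3) and fix $\theta\in(0,1)$. For large $s$, choose constants with $LR^2=\theta^2s^2$ and $\rho D=2(1-\theta)s$. By (5.2), the integer $N:=N(1)-N_0-1$ equals $s+O(\ln s)$. Therefore
$$1<\mathcal E_{N+N_0}\le C_1\theta^2\frac{s^2}{N^2}+2C_2(1-\theta)\frac sN.$$
Letting $s\to\infty$ gives (5.4), the endpoints following by continuity.

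With $\tau=1/\theta$, condition (5.4) becomes $C_1\ge\sup_{\tau\ge1}\{2C_2\tau-(2C_2-1)\tau^2\}$. This supremum is infinite for $C_2\le\frac12$. It equals $C_2^2/(2C_2-1)$ for $\frac12<C_2\le1$, and $1$ for $C_2\ge1$. ∎

**Remark 5.1.** These results are consistent with the upper bound in [1] and quantify its price. A partial rate $O(N^{-2})$ is available for every leading constant $C_2>\frac12$, but its coefficient must grow like $1/(8C_2-4)$ as $C_2\downarrow\frac12$. At the other end of the curve, the pair $(1,1)$ halves both constants of AL-ADMM.

**Remark 5.2.** The $N^{-3/2}$ term is not caused by the restriction to one gradient per iteration. Suppose that only calls to (O2) are counted. Theorem 4.1(ii), with the largest admissible $l$ and $r$, shows that accuracy $\epsilon$ still requires at least
$$\frac{\rho D}{2\epsilon}+\frac12\sqrt{\frac{LR^2}\epsilon}-\frac32$$
of them. Inverting as in Theorem 5.2, the leading term of (5.1) is unchanged and at least half of the second term remains, even for quadratic $f$.

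**Remark 5.3.** Our class, like the bound in [1], places no restriction on $\|A\|$. By (4.3), the lower bounds hold for any prescribed $\|A\|=\Lambda>D/R$ after replacing $R^2$ by $R^2-D^2/\Lambda^2$. The partial rate therefore has order $N^{-3/2}$ in each of these subclasses too, although we do not determine its coefficient there.

## 6 Conclusion

We have determined the deterministic iteration complexity of L-ADMM to within three iterations. The cost of linearizing $f$ and the cost of coupling the two blocks add up, and RLADMM achieves this sum by letting its weights follow Güler's sequence and then freezing them. As a consequence, the optimal partial convergence rate is $N^{-3/2}$, and the attainable bounds with partial rate $N^{-2}$ are described by one explicit curve.

The results concern worst-case behavior in large dimension, and we have not tested RLADMM numerically. Closing the gap of three iterations and extending the lower bound to randomized methods remain open.

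## References

[1] B. Zhou, L. Hou, X. Cai, H. Sun. The Güler-type acceleration for proximal gradient, linearized augmented Lagrangian and linearized alternating direction method of multipliers. arXiv:2511.17157, 2025.

[2] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

[3] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.* 2, 1992.

[4] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.* 159, 2016.

[5] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39, 2017.

[6] U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

[7] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

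[8] Y. Ouyang, Y. Chen, G. Lan, E. Pasiliao Jr. An accelerated linearized alternating direction method of multipliers. *SIAM J. Imaging Sci.* 8, 2015. Numbering as in arXiv:1401.6607.

[9] Y. Xu. Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming. *SIAM J. Optim.* 27, 2017.

[10] H. Li, Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. arXiv:1608.06366.

[11] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29, 2016.

[12] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[13] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.

[14] E. D. H. Nguyen, J. J. Suh, X. Jiang, S. Ma. Exact worst-case convergence rates for Douglas–Rachford and Davis–Yin splitting methods. arXiv:2506.23475, 2025.

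[15] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

[16] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[18] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68, 2022.

[19] A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 2006.
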